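# Convergent Expectation Propagation for Spike-and-slab Regression with Polylogarithmic Dependence on Noise and Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation propagation (EP) need not converge in linear regression with spike-and-slab priors. The double loop method PC-EP of Hernández-Lobato and Hernández-Lobato decreases a bounded energy, but it has no rate and its constraints can exclude every EP fixed point. We propose barrier EP (B-EP), an unconstrained single loop method whose iterations have the same order of cost as those of regular EP. Its iterates converge to an exact EP fixed point for every data set and every initialization. From the ridge posterior, it reaches a fixed point up to Kullback–Leibler error $\epsilon$ per site in $O(d^3L^7/\epsilon^2)$ iterations. Here $d$ is the number of features and $L$ is logarithmic in the signal-to-noise ratio and in the inverse prior inclusion probability. The bound does not depend on the targets or on the conditioning of the design. We also give initialized problems on which PC-EP needs $e^{\Omega(L)}$ iterations, while B-EP needs a number polynomial in $L$.

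## 1 Introduction

Posterior expectations can rarely be computed exactly in high dimension, so the posterior is usually replaced by a simpler distribution. Expectation propagation (EP) selects this distribution by iterating local moment matching equations [1]. The regular iteration (R-EP) can oscillate. One therefore wants a method that always solves these equations, together with a bound on the work it needs.

We study this question in the linear regression model with spike-and-slab priors (LRMSSP). For this model, Hernández-Lobato and Hernández-Lobato [2] derived PC-EP from the double loop algorithms of [3, 4]. They keep all precisions positive and prove that the resulting energy is bounded below and never increases. This gives convergence of the energy values only. Faster double loop and natural gradient variants of EP appear in [5, 6, 7]. Quantitative analyses of EP and its relatives cover convex penalties [8], the large-data limit [9] and random designs [10, 11]. The closest worst-case result that we know is due to Shin [12]. It computes approximate belief propagation fixed points in sparse binary models, with a bound polynomial in the magnitude of the potentials.

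In the LRMSSP the noise level and the prior inclusion probability are typically small, so we seek a bound polynomial in their *logarithms*. The obstacle is the spike. It creates plateaus on which the natural gradient of the energy is tiny although the approximation is wrong. Our method, barrier EP (B-EP), attains such a bound for arbitrary data, in a sense that controls inclusion probabilities, and its whole sequence of iterates converges to an exact fixed point. We also prove that PC-EP can stay on a plateau for an exponentially longer time.

Several ingredients are borrowed. The free energy is that of [4, 13]. Direct minimization of such an energy is the approach of [11, 12, 14], and our site update has the natural gradient form of [15]. Haeser, Liu and Ye [16] use a logarithmic barrier to turn small scaled gradients into stronger optimality conditions. We also use self-concordance [17] and the Łojasiewicz argument for convergence of iterates [18, 19]. The new steps are a polylogarithmic curvature bound for the spike-and-slab family, an invariant that stops the variances from collapsing, and a proof that the barrier certifies closeness of the tilted distributions.

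## 2 Linear Regression with Spike-and-slab Priors

Let $X$ be an $n\times d$ matrix and let $y\sim\mathcal N(Xw,\sigma^2I)$. The coefficients $w_i$ are independent with law $f=p\,\mathcal N(0,v_s)+(1-p)\delta_0$, where $0<p<1$. Define the signal-to-noise ratio
$$h=v_s\sigma^{-2}\max_i\|X_{\cdot i}\|^2 .$$
After rescaling $w$, $X$ and $y$, we may assume $v_s=\sigma=1$. Then $h$ is the largest diagonal entry of $X^TX$, and the likelihood is $\ell(w)=\mathcal N(y|Xw,I)$.

Let $T(w)\in\mathbb R^{2d}$ collect the statistics $w_i$ and $-w_i^2/2$, so that $v\cdot T=\sum_i(v_{1i}w_i-v_{2i}w_i^2/2)$. EP involves three exponential families:
$$Q_{\tilde v}=\frac{\ell(w)e^{\tilde v\cdot T}dw}{Z(\tilde v)},\qquad P_{\hat v}=\frac{e^{\hat v\cdot T}f^{\otimes d}(dw)}{\hat Z(\hat v)},\qquad N_v=\frac{e^{v\cdot T}dw}{\tilde Z(v)} .$$
The first is proper on the open set $\mathcal D$ where $A=X^TX+\operatorname{diag}(\tilde v_2)$ is positive definite. The other two are product measures, proper when all $\hat v_{2i}>-1$ and all $v_{2i}>0$, respectively. The covariance matrices of $T$ under these laws are denoted by $C_Q$, $C_P$ and $C_N$. They are positive definite and equal the Hessians of the log normalizers, which are real analytic.

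Site parameters $\tilde v\in\mathcal D$ give the posterior approximation $Q=Q_{\tilde v}$. It has mean $m=A^{-1}(\tilde v_1+X^Ty)$, marginal variances $s_i=(A^{-1})_{ii}$ and moments $\mu=\mathbb E_QT$. The product of its marginals is $N_v$, with $v_{1i}=m_i/s_i$ and $v_{2i}=1/s_i$. The cavity parameters are $c=v-\tilde v$. Since $1/s_i\le A_{ii}$,
$$c_{2i}=1/s_i-\tilde v_{2i}\le h. \tag{1}$$
The point $\tilde v$ is an **EP fixed point** if the tilted distribution $P_c$ is proper and $\mathbb E_{P_c}T=\mu$.

We shall use moment matching in reverse. Dropping the index $i$, a factor of $P_{\hat v}$ is the mixture $(1-\omega)\delta_0+\omega\,\mathcal N(a,\tau)$, where
$$\tau=\frac1{1+\hat v_2},\qquad a=\tau\hat v_1,\qquad \frac{\omega}{1-\omega}=\frac p{1-p}\sqrt\tau\,e^{a^2/(2\tau)}. \tag{2}$$
Its normalizer is $1-p+p\sqrt\tau e^{a^2/(2\tau)}$. Its mean and variance are
$$m=\omega a,\qquad s=\omega\tau(1+\rho),\qquad\text{where }\rho=(1-\omega)a^2/\tau. \tag{3}$$

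Every pair $(m,s)$ with $s>0$ is obtained from exactly one $\hat v$. Indeed, (3) gives $a=m/\omega$ and $\tau=(m^2+s)/\omega-m^2/\omega^2$, for $m^2/(m^2+s)<\omega<1$. In the last equation of (2), the ratio of the left side to the right side tends to $0$ at the left end of this interval and to $\infty$ at the right end. Hence a solution exists. It is unique because $\log\hat Z$ is strictly convex, and analytic in $(m,s)$ by the inverse function theorem.

Given $\tilde v$, we thus define $\hat v$ by $\mathbb E_{P_{\hat v}}T=\mu$. The fixed point equation becomes $\hat v=c$. We call $\tilde v$ an **$\epsilon$-fixed point** if $P_c$ is proper and, for every $i$, the $i$th factors satisfy
$$\mathrm{KL}(P_{\hat v,i}\,\|\,P_{c,i})\le\epsilon\qquad\text{and}\qquad \frac{dP_{c,i}}{dP_{\hat v,i}}\le e^\epsilon. \tag{4}$$
So each tilted distribution is close to a law that has exactly the mean and variance of the corresponding marginal of $Q$. The $0$-fixed points are the EP fixed points.

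The density bound in (4) implies that the reverse divergence, the total variation distance and the difference of inclusion probabilities are all at most $\epsilon$. It also bounds the $\chi^2$ divergence by $e^\epsilon-1$. Let $m_i'$ and $s_i'$ be the mean and variance of $P_{c,i}$, which are the values that an undamped R-EP update of site $i$ would assign. Then
$$|m_i'-m_i|\le\sqrt{(e^\epsilon-1)s_i},\qquad s_i'\le e^\epsilon s_i .$$
A lower bound on $s_i'$ is given in (16).

## 3 Barrier EP for the LRMSSP

Double loop methods use the energy
$$E(v,\hat v,\tilde v)=-\log Z(\tilde v)-\log\hat Z(\hat v)+\log\tilde Z(v).$$
They enforce $v=\tilde v+\hat v$ and search for matching moments. We keep the moments matched and search for $v=\tilde v+\hat v$. With $\mu$, $v$ and $\hat v$ regarded as functions of $\tilde v$, the free energy is
$$\begin{aligned}F(\tilde v)&=E(v,\hat v,\tilde v)+(\tilde v+\hat v-v)\cdot\mu\\&=\mathbb E_Q[-\log\ell]+\mathrm{KL}(Q\|N_v)+\mathrm{KL}(P_{\hat v}\|f^{\otimes d}).\end{aligned}\tag{5}$$
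We add a barrier on the variances with weight $\kappa\in[0,1/2]$:
$$F_\kappa=F+\kappa B,\qquad B=\tfrac12\sum_i(1-\log s_i).$$
Both functions are analytic on $\mathcal D$. All three log normalizers have gradient $\mu$, and $dB=v\cdot d\mu$. Therefore
$$dF_\kappa=r\cdot d\mu,\qquad r=\tilde v+\hat v-(1-\kappa)v,\qquad d\mu=C_Q\,d\tilde v=C_P\,d\hat v=C_N\,dv. \tag{6}$$
In particular $\nabla F=C_Q(\hat v-c)$, so the stationary points of $F$ are exactly the EP fixed points.

### 3.1 Lower Bound on the Free Energy

Let $m_R=(I+X^TX)^{-1}X^Ty$ be the ridge estimate. Put $\zeta(x)=x-1-\log x\ge0$ and
$$F_{\rm low}=\tfrac n2\log(2\pi)+\tfrac12y^T(I+XX^T)^{-1}y .$$
With no sign constraint on site or cavity precisions, we have
$$G:=F-F_{\rm low}\ \ge\ \tfrac12\|m-m_R\|^2+\tfrac12\sum_i\zeta(\max\{s_i,1\})\quad\text{on }\mathcal D. \tag{7}$$

To prove this, fix a coordinate and let $\bar s=\max\{s,1\}$. Apply the variational inequality $\mathrm{KL}(P\|f)\ge\mathbb E_P\phi-\log\mathbb E_fe^\phi$ to $\phi(w)=mw/\bar s-(1/\bar s-1)w^2/2$. Here
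$$\mathbb E_fe^\phi=1-p+p\sqrt{\bar s}\,e^{m^2/(2\bar s)}\le\sqrt{\bar s}\,e^{m^2/(2\bar s)},$$
so the divergence is at least $m^2/2+\zeta(\bar s)/2$. In (5), the first term is at least $\frac n2\log(2\pi)+\frac12\|y-Xm\|^2$ and the second is nonnegative. Completing the square in $m$ gives (7).

Since $s>2\log s$, (7) also gives $G+B\ge0$. Hence the normalized energy
$$U=\frac{F_\kappa-F_{\rm low}}{1-\kappa}=G+\frac\kappa{1-\kappa}(G+B) \tag{8}$$
satisfies $U\ge G\ge0$ and does not increase when $\kappa$ is reduced.

### 3.2 Single Loop Convergent Algorithm

Choose any $\tilde v^{(0)}\in\mathcal D$. The default is the *ridge start* $\tilde v^{(0)}_{1i}=0$, $\tilde v^{(0)}_{2i}=1$. Set
$$M=\max\Big\{\frac{(1+h)^{3/2}}p,\ \max_i\tilde v^{(0)}_{2i}\Big\},\qquad L=1+2\log\frac{4M}{p^2},\qquad K=2L^2 .$$
Note that $L>3$ and $K>18$. Write $\|x\|_Q^2=x^TC_Qx$ and $\|x\|_N^2=x^TC_Nx$.

B-EP begins with $\kappa=1/2$. Each iteration computes $r$ from (6), together with $g=\|r\|_N$ and $q=\|r\|_Q$, and then does one of two things.

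- **Checkpoint.** If $g\le\kappa/2$, it reports the current $\tilde v$ and halves $\kappa$.
- **Move.** Otherwise, it updates all sites by
$$\tilde v\leftarrow\tilde v-\eta r,\qquad \eta=\frac1{8(Kd+q)} .$$

The iterations that share a value of $\kappa$ form a *stage*. Let $\Delta=U^{(0)}+\log(1+g^{(0)})+d$, where the superscript denotes initial values.

**Theorem 1.** *For all $X$, $y$, $p$ and $\tilde v^{(0)}\in\mathcal D$, the following hold.*

*(a) The iterates of B-EP stay in $\mathcal D$ and $U$ never increases.*

*(b) The checkpoint of the stage with weight $\kappa$ is a $\kappa$-fixed point. For $0<\epsilon\le1/2$, an $\epsilon$-fixed point is reported within $O(d^2L^6\Delta/\epsilon^2)$ iterations. For the ridge start, $\Delta=O(dL)$ and this bound is*
$$O\!\left(\frac{d^3}{\epsilon^2}\,\log^7\frac{2+h}{p}\right).$$
*The implied constants are absolute.*

*(c) The whole sequence of iterates converges to an exact EP fixed point in $\mathcal D$. If $\nabla^2F$ is nonsingular there, the convergence is geometric.*

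We first establish three estimates and then prove the three parts.

**The variances do not collapse.** Consider any mixture (2) with $\hat v_2\le h$. It has $\tau\ge(1+h)^{-1}$, and hence $\omega\ge p(1+h)^{-1/2}$. Since $s\ge\omega\tau$,
$$\hat v_2\le h\quad\Longrightarrow\quad s\ge1/M. \tag{9}$$
Let $\mathcal D_M$ be the set of $\tilde v\in\mathcal D$ with all $\tilde v_{2i}\le M+1$. It contains $\tilde v^{(0)}$, and (1) gives $s_i\ge1/(2M)$ on it. For $\tilde v\in\mathcal D_M$ we claim that
$$\tilde v_{2i}-r_{2i}=(1-\kappa)/s_i-\hat v_{2i}\le M+1. \tag{10}$$
If $\hat v_{2i}>h$, the middle expression is at most $\tilde v_{2i}$ by (1). Otherwise, (10) follows from (9) and $\hat v_{2i}>-1$.

**The curvature is polylogarithmic.** Any mixture (2) satisfies
$$s\ge1/(2M)\quad\Longrightarrow\quad1+\rho\le L. \tag{11}$$
This is clear if $\rho<2$, so assume $\rho\ge2$ and put $z=a/\sqrt\tau$. From (2) and $\tau\ge s/(1+\rho)$,
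$$\rho=(1-\omega)z^2\le\frac{\sqrt{1+\rho}}{p\sqrt s}\,z^2e^{-z^2/2}\le\frac{\sqrt{1+\rho}}{p\sqrt s}\,\rho\,e^{-\rho/2}.$$
The last step holds because $z^2\ge\rho$ and $xe^{-x/2}$ decreases for $x\ge2$. Thus $p^2se^\rho\le1+\rho\le2e^{\rho/2}$, which proves (11).

Now write a quadratic, up to a constant, as $\phi=\alpha\xi+\beta\xi^2$ with $\xi=(w-a)/\sqrt\tau$. Its variance under the slab $\mathcal N(a,\tau)$ is $V=\alpha^2+2\beta^2$, so its variance under the mixture is at least $\omega V$. Under $\mathcal N(m,s)$, the variable $\xi$ has mean $-(1-\omega)z$ and variance $\omega(1+\rho)$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\operatorname{Var}_{\mathcal N(m,s)}\phi&=\omega(1+\rho)\big[(\alpha-2\beta(1-\omega)z)^2+2\beta^2\omega(1+\rho)\big]\\&\le\omega(1+\rho)\big[1+2(1-\omega)\rho+\omega(1+\rho)\big]V\ \le\ 2(1+\rho)^2\omega V.\end{aligned}\tag{12}$$
Consequently, on $\mathcal D_M$,
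$$C_N\preceq KC_P,\qquad C_Q\preceq d\,C_N. \tag{13}$$
The second inequality holds because $Q$ and $N_v$ have the same marginals, and the variance of a sum of $d$ terms is at most $d$ times the sum of their variances.

**The norms are stable during a move.** Let $x$ be a standard Gaussian vector, and let $\phi=b^Tx+\frac12x^TRx$ and $\psi=\bar b^Tx+\frac12x^T\bar Rx$ with $R$ and $\bar R$ symmetric. Then $\operatorname{Var}\phi=\|b\|^2+\frac12\|R\|_F^2$, and similarly for $\psi$. The joint cumulant of $(\psi,\psi,\phi)$ is
$$\bar b^TR\bar b+2b^T\bar R\bar b+\operatorname{tr}(\bar R^2R).$$
Its absolute value is at most $(2\|R\|_F+\sqrt2\|b\|)\operatorname{Var}\psi\le4\sqrt{\operatorname{Var}\phi}\,\operatorname{Var}\psi$. By an affine change of variables, this last bound holds under every nondegenerate Gaussian.

Consider a move from $\tilde v\in\mathcal D_M$ along the segment $\tilde v(t)=\tilde v-tr$, $0\le t\le\eta$. Take $\phi=r\cdot T$, so that $Q(t)\propto e^{-t\phi}Q$. In coordinates that standardize $Q$, the precision of $Q(t)$ is $I+tR$, and $t\|R\|_F\le\sqrt2\eta q<1$. Together with (10), this puts the whole segment in $\mathcal D_M$.

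Let $q(t)=\|r\|_{Q(t)}$. The cumulant bound gives $|\frac d{dt}\operatorname{Var}_{Q(t)}\psi|\le4q(t)\operatorname{Var}_{Q(t)}\psi$ for every quadratic $\psi$. Taking $\psi=\phi$ gives $q'(t)\le2q(t)^2$, so $q(t)\le q/(1-2tq)$. Both squared norms of a fixed vector are sums of variances of quadratics under $Q(t)$. Integrating, we find that between any two points of the segment each norm changes by a factor of at most
$$(1-2\eta q)^{-1}\le\min\{4/3,\ 1+3\eta q\}. \tag{14}$$

**Proof of (a).** Write the residual (6) at $\tilde v(t)$ as $r(t)=(1-t)r+e(t)$. Then $e(0)=0$ and, with all matrices evaluated at $\tilde v(t)$,
$$C_N^{1/2}e'(t)=-\big[C_N^{1/2}C_P^{-1}C_N^{1/2}-(1-\kappa)I\big]\,\big[C_N^{-1/2}C_Q^{1/2}\big]\,C_Q^{1/2}r .$$
By (13), the two brackets have operator norms at most $K$ and $\sqrt d$. Integrating and using (14) twice gives
$$\|e(t)\|_{N(t)}\le2tK\sqrt d\,q,\qquad\|e(t)\|_{Q(t)}\le2tKd\,q\le q/4 .$$
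Since $t<0.01$ and $q(t)\ge3q/4$,
$$\frac d{dt}F_\kappa(\tilde v(t))=-r(t)^TC_{Q(t)}r\le-q(t)\big[(1-t)q(t)-q/4\big]\le-q^2/3 .$$
So a move stays in $\mathcal D_M$ and lowers both $F_\kappa$ and $U$ by at least $\eta q^2/3$. By (8), a checkpoint does not raise $U$. ∎

**Proof of (b).** We first verify (4) at a checkpoint. Fix $i$ and let $u=(w_i-m_i)/\sqrt{s_i}$. Up to constants, the $i$th term of $v\cdot T$ is $-u^2/2$, and that of $r\cdot T$ is $\alpha u-\beta u^2/2$ with $\alpha^2+\beta^2/2\le g^2\le\kappa^2/4$. Since $c-\hat v=\kappa v-r$, we have $P_{c,i}\propto e^\chi P_{\hat v,i}$, where
$$\chi=-\alpha u-\nu\kappa u^2/2,\qquad\nu=1-\beta/\kappa\in[1/4,7/4].$$
The barrier has made $\chi$ bounded above, so $P_{c,i}$ is proper. Under $P_{\hat v,i}$ we have $\mathbb Eu=0$ and $\mathbb Eu^2=1$. Hence
$$\sup\chi-\mathbb E\chi=\frac{\alpha^2}{2\nu\kappa}+\frac{\nu\kappa}2\le\kappa\Big(\frac1{8\nu}+\frac\nu2\Big)\le\kappa .$$
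The divergence in (4) is $\log\mathbb Ee^\chi-\mathbb E\chi$, and the log density is $\chi-\log\mathbb Ee^\chi$. Both are at most $\kappa$, because $\mathbb E\chi\le\log\mathbb Ee^\chi\le\sup\chi$.

Next we count the moves in a stage. Let $g^+$ be the value of $g$ after a move. By (14) and the bound on $e(\eta)$,
$$g^+\le(1+3\eta q)(1-\eta)g+2\eta K\sqrt d\,q\le g-\eta g+2K\sqrt d\,\eta q\,(1+g).$$
At a move $g>\kappa/2$, so $g/(1+g)\ge\kappa/3$. Concavity of the logarithm gives
$$\log(1+g^+)-\log(1+g)\le-\eta\kappa/3+2K\sqrt d\,\eta q. \tag{15}$$
Every stage starts with $\log(1+g)\le\Delta$. For the first stage this holds by definition. For the others, $\|v\|_N=\sqrt{d/2}$ gives $g\le\frac14+\frac14\sqrt{d/2}\le d$.

Take the first $j$ moves of a stage and let $\Theta$ be the sum of their step sizes. The proof of (a) gives $\sum\eta q^2\le3\Delta$, and therefore $\sum\eta q\le\sqrt{3\Delta\Theta}$. Summing (15),
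$$\frac{\kappa\Theta}3\le\Delta+2K\sqrt{3d\Delta\Theta}\le\Delta+\frac{\kappa\Theta}6+\frac{18K^2d\Delta}\kappa .$$
Thus $\Theta=O(K^2d\Delta/\kappa^2)$. By the definition of $\eta$,
$$j=8Kd\,\Theta+8\sum\eta q=O(K^3d^2\Delta/\kappa^2).$$
So every stage ends. Summing over the stages up to the first one with $\kappa\le\epsilon$ gives the stated bound.

It remains to bound $\Delta$ at the ridge start. Since $N_v$ and $P_{\hat v}$ have the same moments,
$$\mathrm{KL}(P_{\hat v}\|f^{\otimes d})=\mathrm{KL}(N_v\|f^{\otimes d})-\mathrm{KL}(N_v\|P_{\hat v})\le d\log\tfrac1p+\mathrm{KL}(N_v\|\mathcal N(0,I)).$$
Here $Q$ is the exact posterior for the prior $\mathcal N(0,I)$. Hence (5) gives
$$\begin{aligned}F&\le d\log\tfrac1p+\mathbb E_Q[-\log\ell]+\mathrm{KL}(Q\|\mathcal N(0,I))\\&=d\log\tfrac1p+F_{\rm low}+\tfrac12\log\det(I+X^TX).\end{aligned}$$
The determinant is at most $(1+h)^d$, and $B\le\frac d2(1+\log 2M)$. So $U^{(0)}=O(dL)$, whatever the value of $y$.

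Finally, at this start the $i$th term of $(\tilde v+\hat v)\cdot T$ is $-\xi^2/2$ up to a constant. By (11) and (12), its variance under $N_v$ is at most $L^2$. Hence $g^{(0)}\le\sqrt d(L+1)$ and $\Delta=O(dL)$. ∎

**Proof of (c).** In this proof, constants may depend on the data and the start, but not on the iteration. Since $G\le U\le\Delta$, (7) shows that $m$ and $s$ stay bounded. Moreover,
$$A\succeq\Big(\sum_is_i\Big)^{-1}I,\qquad -h\le\tilde v_{2i}\le M+1,\qquad\tilde v_1=Am-X^Ty .$$
So the iterates lie in a compact subset of $\mathcal D$. On this set $B$ is bounded, and both norms are uniformly equivalent to the Euclidean norm.

Let $\tilde v_{[k]}$ be the checkpoint of the stage with weight $\kappa_k=2^{-k}$. Since $\nabla F=C_Q(r-\kappa v)$, we have $\|\nabla F(\tilde v_{[k]})\|=O(\kappa_k)$. The sequence $U$ converges and $U-G\to0$, so $F(\tilde v_{[k]})$ has a limit $F_\infty$.

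The Łojasiewicz inequality [18, 19] states that, near any point $x_0$ at which $F$ is real analytic, $|F-F(x_0)|\le C\|\nabla F\|^{1+\gamma}$ for some $C,\gamma>0$. The limit points of the checkpoints form a compact set on which $F=F_\infty$. Covering it by finitely many such neighborhoods gives, for some $\gamma>0$,
$$|F(\tilde v_{[k]})-F_\infty|=O(\kappa_k^{1+\gamma}).$$

A move of stage $k$ has $g>\kappa_k/2$, and so $q=\Omega(\kappa_k)$. Its length is therefore $\eta\|r\|=O(\eta q^2/\kappa_k)$. By the proof of (a), there is a constant $C_1$ such that the path length of stage $k\ge2$ is at most
$$C_1\frac{F_{\kappa_k}(\tilde v_{[k-1]})-F_{\kappa_k}(\tilde v_{[k]})}{\kappa_k}=O(\kappa_k^\gamma)+C_1\big[B(\tilde v_{[k-1]})-B(\tilde v_{[k]})\big].$$
The first term is summable and the second telescopes. The path has finite length, so it converges to some $\tilde v^\star\in\mathcal D$. There $\nabla F=0$, and $\tilde v^\star$ is an EP fixed point.

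If $\nabla^2F(\tilde v^\star)$ is nonsingular, then $\|\tilde v_{[k]}-\tilde v^\star\|=O(\kappa_k)$. Stage $k$ then lowers $F_{\kappa_k}$ by $O(\kappa_k^2)$ and has path length $O(\kappa_k)$. By compactness $\eta$ is bounded away from zero, so each move lowers $F_{\kappa_k}$ by $\Omega(\kappa_k^2)$. The number of moves per stage is thus bounded, and the convergence is geometric. ∎

The curvature bound also completes the description of an $\epsilon$-fixed point. For $0<\epsilon\le1$,
$$s_i'\ge s_i-O(L\sqrt\epsilon)\,\tau_i', \tag{16}$$
where $\tau_i'=1/(1+c_{2i})$ is the slab variance of $P_{c,i}$. Indeed, by (1), (3), (9) and (11), every linear exponential tilt of $P_{c,i}$ has variance at most $L\tau_i'$. So $Y=(w_i-m_i')/\sqrt{L\tau_i'}$ is sub-Gaussian with variance proxy $1$ under $P_{c,i}$. Its square is then subexponential: $\log\mathbb Ee^{\lambda(Y^2-\mathbb EY^2)}=O(\lambda^2)$ for $0\le\lambda\le1/4$. The variational inequality with $\lambda=\sqrt\epsilon/4$ gives $\mathbb E_{P_{\hat v,i}}Y^2-\mathbb E_{P_{c,i}}Y^2\le O(\sqrt\epsilon)$, which implies (16).

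**Cost of an iteration.** Assume $n\le d$. At most $n$ site precisions are nonpositive, since otherwise some nonzero vector in $\ker X$ supported on those sites would contradict $A\succ0$. Hence $A$ is a positive diagonal matrix plus an explicit term of rank at most $2n$. The Woodbury identity gives $A^{-1}$ in the same form in $O(dn^2)$ operations. Within this cost we also obtain $m$, $s$ and
$$q^2=b^TA^{-1}b+\tfrac12\operatorname{tr}\big[(\operatorname{diag}(r_2)A^{-1})^2\big],\qquad g^2=\sum_i\big(b_i^2s_i+\tfrac12r_{2i}^2s_i^2\big),$$
where $b_i=r_{1i}-r_{2i}m_i$.

Computing $\hat v$ requires, at each site, the unique root $\omega$ of the scalar equation in Section 2, which bisection locates. We work in exact arithmetic and count this root as one scalar function evaluation. An iteration then costs $O(dn^2)$, as does a sweep of R-EP.

## 4 Comparison with PC-EP

We compare the two methods analytically for $n=d=1$. In this case $P_c$ is the exact posterior and the EP fixed point is unique.

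PC-EP [2] has a constraint parameter $\varepsilon_0$, which we take in $(0,1]$. Let $E(v)$ be the maximum of $E(v,\hat v,\tilde v)$ subject to $\hat v+\tilde v=v$ and $\hat v_2,\tilde v_2\ge\varepsilon_0$. Let $\lambda$ be the multiplier of the equality constraint at $v^{(t)}$. Then $v^{(t+1)}$ minimizes $J(v)=\lambda\cdot v+\log\tilde Z(v)$ subject to $v_2\ge3\varepsilon_0$. Dropping the inequality constraints gives the double loop algorithm of [4].

First, the constraints can exclude the fixed point. Take $X=1$ and $y=4$, and choose $p$ so that the posterior has $\omega=1/2$. By (3) its variance is $5/4$, so the fixed point has $\tilde v_2=-1/5$. This is infeasible for PC-EP, while B-EP converges to it.

Second, the double loop is slow with or without the constraints. Let $X=\sqrt h$ with $h\ge1$, and let $p\le1/2$. For $y=0$ the posterior would be $P_{(0,h)}$. Denote its slab weight by $\theta$ and its variance by $s_0$. Then
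$$p(1+h)^{-1/2}\le\theta\le2p(1+h)^{-1/2},\qquad s_0=\theta/(1+h).$$
So $\theta$ is small whenever the noise or the prior inclusion probability is small. Set $y=\sqrt{8\log(1/\theta)}$ and start both methods from the marginal $\mathcal N(0,s_0)$. Write $m_t$ and $s_t$ for the mean and variance of $N_{v^{(t)}}$.

**Theorem 2.** *There are absolute constants $\theta_0,C_0>0$ such that the following holds for $\theta\le\theta_0$. PC-EP, with or without its inequality constraints, satisfies*
$$|m_t|\le\sqrt{s_0},\qquad s_t\le2s_0 \tag{17}$$
*for all $t\le\theta^{-1/2}/(C_0\log(1/\theta))$. No approximation satisfying (17) is a $\frac12$-fixed point. From the same start, B-EP reports an $\epsilon$-fixed point within $O(\epsilon^{-2}\log^7(1/\theta))$ iterations, for $0<\epsilon\le1/2$.*

**Proof.** Put $b=\sqrt h\,y$ and $\tau=1/(1+h)$. The posterior is $P_{(b,h)}$. It has $a^2/\tau\ge4\log(1/\theta)$, so by (2) its spike has mass at most $\theta$. Its mass on $\{|w|\ge\sqrt\tau\}$ therefore tends to one as $\theta\to0$. A law with moments (17) gives this set mass at most $3\theta$, by Markov's inequality. So (4) fails for $\epsilon=1/2$.

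The function $E(v)-\log\tilde Z(v)$ is concave, with supergradient $\lambda$ at $v^{(t)}$. Together with the optimality condition for $v^{(t+1)}$, this gives
$$E(v^{(t)})-E(v^{(t+1)})\ge J(v^{(t)})-J(v^{(t+1)})\ge D_t, \tag{18}$$
where
$$D_t=\mathrm{KL}(N_{v^{(t+1)}}\|N_{v^{(t)}})=\frac{(m_{t+1}-m_t)^2}{2s_t}+\frac12\zeta\Big(\frac{s_{t+1}}{s_t}\Big).$$

We need three bounds on $E$. Bound $\log Z$ and $\log\hat Z$ from below by the variational inequality, with trial laws $\mathcal N(0,s_0)$ and $P_{(0,h)}$. These laws have equal moments, so the linear terms cancel and
$$E(v^{(0)})\le E_0:=\tfrac12\log(2\pi)+y^2/2-\log\hat Z(0,h).$$
Here $\hat Z(0,h)\ge1/2$.

Next choose $\hat v=\tilde v=v/2$, as in [2]. The inequalities $Z(v/2)\le(2\pi)^{-1/2}\tilde Z(v/2)$ and $\hat Z(v/2)\le e^{v_1^2/(4v_2)}$ give $E(v)\ge\frac12\log\pi$. With (18), this shows that every $D_t\le y^2$ when $\theta$ is small.

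Finally, if $v_2\ge h+1$, the choice $\hat v=(0,h)$ is feasible. For $N_v=\mathcal N(m,s)$ it gives
$$E(v)\ge E_0-bm-b^2s/2. \tag{19}$$

Let $t_*$ be the first index at which (17) fails. If there is none, the claim about PC-EP holds. From $D_{t_*-1}\le y^2$ we get $|m_{t_*}|=O(y\sqrt{s_0})$ and $s_{t_*}=O(y^2s_0)$. For small $\theta$ this implies $1/s_{t_*}\ge h+1$, so (19) applies. Since $b^2s_0\le y^2\theta$, summing (18) yields
$$\sum_{t<t_*}D_t\le bm_{t_*}+b^2s_{t_*}/2=O(y^2\sqrt\theta).$$
For $t<t_*$ we have $|m_{t+1}-m_t|\le2\sqrt{s_0D_t}$. We also have $\log(s_{t+1}/s_t)\le2\sqrt{D_t}$, because $\zeta(e^x)\ge x^2/2$ for $x\ge0$. Leaving (17) thus requires $2\sum_{t<t_*}\sqrt{D_t}\ge\log2$. The Cauchy–Schwarz inequality gives $t_*=\Omega(1/(y^2\sqrt\theta))$, as claimed.

For B-EP the start is $\tilde v^{(0)}=(-b,\,1/s_0-h)$, where $\hat v=(0,h)$, $c=(b,h)$ and $F=E_0$. We have $M/p^2\le8/\theta^3$, so $L=O(\log(1/\theta))$. Also $G\le y^2/2+\log2$, $B=O(L)$ and $g^{(0)}\le y\sqrt\theta+1$. Hence $\Delta=O(\log(1/\theta))$, and Theorem 1(b) finishes the proof. ∎

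At this start, the natural gradient of $F$ has norm $\|\hat v-c\|_N\le y\sqrt\theta$, which tends to zero. A guarantee stated only in terms of that gradient would accept an approximation that discards a feature of posterior inclusion probability at least $1-\theta$. This is why Theorem 1 is stated in terms of (4).

## 5 Conclusions

The guarantee of [2] for the LRMSSP is a monotone, bounded energy under positivity constraints. B-EP removes the constraints and the inner optimization over all sites, and its iterates always converge to an exact EP fixed point. The number of iterations needed for accuracy $\epsilon$ is polynomial in $d$, $1/\epsilon$, $\log(2+h)$ and $\log(1/p)$. From the start in Section 4, PC-EP needs about $h^{1/4}p^{-1/2}$ outer iterations or more, up to a logarithmic factor, even for constant accuracy.

The limit of B-EP need not minimize the free energy, and we make no claim about its distance from the true posterior when $d>1$. The lower bound (16) on the tilted variances is additive, so two-sided relative accuracy for very small variances is guaranteed only in the limit. We have not analyzed rounding errors or tested the method numerically.

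## References

[1] T. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.

[2] J. M. Hernández-Lobato and D. Hernández-Lobato. Convergent expectation propagation in linear models with spike-and-slab priors. arXiv:1112.2289, 2011.

[3] T. Heskes and O. Zoeter. Expectation propagation for approximate inference in dynamic Bayesian networks. *UAI*, 2002.

[4] M. Opper and O. Winther. Expectation consistent approximate inference. *JMLR*, 6, 2005.

[5] M. Seeger and H. Nickisch. Fast convergent algorithms for expectation propagation approximate Bayesian inference. *AISTATS*, 2011.

[6] L. Hasenclever, S. Webb, T. Lienart, S. Vollmer, B. Lakshminarayanan, C. Blundell and Y. W. Teh. Distributed Bayesian learning with stochastic natural gradient expectation propagation and the posterior server. *JMLR*, 18, 2017.

[7] J. So and R. E. Turner. Fearless stochasticity in expectation propagation. *NeurIPS*, 2024.

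[8] A. K. Fletcher, M. Sahraee-Ardakan, S. Rangan and P. Schniter. Expectation consistent approximate inference: generalizations and convergence. arXiv:1602.07795, 2016.

[9] G. Dehaene and S. Barthelmé. Expectation propagation in the large-data limit. arXiv:1503.08060, 2015.

[10] S. Rangan, P. Schniter and A. K. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 65, 2019.

[11] M. Celentano, Z. Fan, L. Lin and S. Mei. Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. arXiv:2311.08442, 2023.

[12] J. Shin. The complexity of approximating a Bethe equilibrium. arXiv:1109.1724, 2011.

[13] T. Minka. The EP energy function and minimization schemes. Technical report, 2001.

[14] M. Welling and Y. W. Teh. Belief optimization for binary networks: a stable alternative to loopy belief propagation. *UAI*, 2001.

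[15] M. E. Khan and W. Lin. Conjugate-computation variational inference. *AISTATS*, 2017.

[16] G. Haeser, H. Liu and Y. Ye. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. arXiv:1702.04300, 2017.

[17] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[18] S. Łojasiewicz. *Ensembles semi-analytiques*. IHES lecture notes, 1965.

[19] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16, 2005.
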